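# Exact Inverse Scale Space Flows for General Fidelities, with Sharp Step Counts for Submodular Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Möller and Burger proved that the inverse scale space flow of a convex polyhedral regularizer with a least squares fidelity can be computed exactly in finitely many steps. We extend this to every locally Lipschitz fidelity that attains its minimum on the linearity cells of the regularizer. For convex differentiable fidelities the subgradient trajectory is unique. We then determine the worst-case number of steps when the regularizer is the Lovász extension of a submodular function, such as weighted total variation on a graph, and $n$ entries of the unknown are observed directly. This number is $\Theta(n^2)$ for the $\ell^1$ fidelity and real data. It is $\Theta(Mn^2)$ for least squares and data in $\{0,\dots,M\}$, $3\le M\le 2^{\sqrt n}$. It is $2^{\Theta(n)}$ for real data and every even, convex, differentiable loss with a unique minimizer.

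**Key words:** Inverse Scale Space, Polyhedral Functions, Non-quadratic Fidelity, Submodular Functions, Total Variation, Complexity

## 1 Introduction

Many reconstruction methods combine a data fidelity $H$ with a convex polyhedral regularizer $J$, for instance the $\ell^1$ norm, anisotropic total variation or a system of linear constraints. Least squares suits Gaussian noise, while outliers call for an $\ell^1$ fidelity and photon counts for the Kullback–Leibler divergence. In each case a multiscale family of reconstructions is generated by the *inverse scale space flow*

$$-\partial_t p(t)\in\partial H(u(t)),\qquad p(t)\in\partial J(u(t)),\qquad p(0)=p_0. \tag{1.1}$$

For $H(u)=\frac12\|Au-f\|^2$, Möller and Burger [MB11, Theorems 2 and 3] showed that (1.1) has a piecewise constant solution $u$, which their adaptive inverse scale space (aISS) method computes in finitely many steps. Their proof enumerates index sets and so gives an exponential bound. They end by asking whether exact and fast solutions also exist for non-quadratic fidelities.

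We show that exact solutions exist for every convex polyhedral $J$ and every locally Lipschitz $H$, provided that the subproblems have minimizers. For nonsmooth $H$ the fidelity need not decrease at every step, and a rule for selecting subgradients is required.

Concerning speed, we treat Lovász extensions $J$ of submodular functions together with fidelities $\sum_i\varphi(u_i-f_i)$, where the sum runs over $n$ observed entries. This covers total variation denoising and inpainting on arbitrary weighted graphs. For $n\ge12$ the worst-case number of steps obeys the following bounds.

| Loss $\varphi$ | Data | Lower bound | Upper bound |
|---|---|---|---|
| absolute value | real | $n^2/24$ | $2n^2$ |
| quadratic | in $\{0,\dots,M\}$ | $10^{-4}Mn^2$, if $3\le M\le2^{\sqrt n}$ | $Mn^2/8+n/2$ |
| any even, convex, differentiable loss with a unique minimizer | real | $3^{\lfloor n/3\rfloor-2}$ | $2^n$ |

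The upper bounds do not depend on the submodular function, the starting point or the number of unobserved entries. The lower bounds hold for weighted total variation with $p_0=0$. We count steps, each of which solves one subproblem, and we claim no polynomial bound for a general matrix $A$.

Section 2 fixes the setting and reviews earlier work, and Section 3 collects facts on polyhedral functions. Section 4 contains the algorithm, its finite termination and the uniqueness result. The upper bounds are derived in Section 5, and Section 6 constructs the examples that give the lower bounds.

## 2 Inverse Scale Space Flows

### 2.1 The flow for a general fidelity

Let $J:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be proper, convex and polyhedral. For $p\in\operatorname{dom}J^*$ we call

$$C(p)=\partial J^*(p)=\{u: p\in\partial J(u)\}$$

a *cell* of $J$. We assume throughout:

**(A)** The set $\operatorname{dom}H$ is open, $H$ is locally Lipschitz on it, and $H$ attains its minimum on every cell that meets $\operatorname{dom}H$. The cell $C(p_0)$ meets $\operatorname{dom}H$.

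Minima are attained, for example, if $H(u)=h(Au)$ and $h$ has compact sublevel sets, because linear images of polyhedra are closed.

We write $\partial H$ for the Clarke subdifferential. On $\operatorname{dom}H$ it is nonempty, compact and convex. It is the usual subdifferential for convex $H$ and the gradient for $C^1$ functions. If $u$ minimizes $H$ on a cell $C$, then the set of *multipliers*

$$\Xi(u,C)=\{\xi\in\partial H(u):\langle\xi,v-u\rangle\ge0\ \ \forall v\in C\} \tag{2.1}$$

is nonempty [Cla83, Sections 2.1–2.4].

For convex $H$ this set is the same for all minimizers. Indeed, if $u'$ is another minimizer and $\xi\in\Xi(u,C)$, then $H(u')\ge H(u)+\langle\xi,u'-u\rangle$ forces $\langle\xi,u'-u\rangle=0$, and hence $\xi\in\Xi(u',C)$.

A *solution* of (1.1) is a pair $(u,p)$ with $p$ locally absolutely continuous and $p(0)=p_0$, for which both inclusions hold almost everywhere.

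### 2.2 Earlier results

The flow was analyzed in [BGOX06]. It was solved exactly for $J=\|\cdot\|_1$ in [BMBO13] and for polyhedral $J$ in [MB11]. Related finiteness results hold for steepest descent on a maximum of affine functions [HL93, Section VIII.3.4], for polyhedral seminorms [BGMEC16] and for the dual lasso problem [LD25]. Berthier and Pillaud-Vivien [BP26] prove existence and uniqueness for general convex $J$, and show that $u(t)$ minimizes $H$ on $C(p(t))$.

All of these results correspond to a quadratic fidelity, for which the flow is a gradient flow in a dual variable. Smooth non-quadratic fidelities are allowed in [ABRT04], but there $J$ must be strongly convex. Bednarski and Lellmann [BL22] treat non-convex data terms by applying the discrete Bregman iteration to a lifted problem.

The bounds on the number of steps that we know from this literature come from enumeration. Examples are the count of supports in [PF23] and the bound $3^{|E|}$ of [KSS19] on the number of subdifferentials of total variation on a graph with edge set $E$. Exponentially long trajectories occur for the related gravitational method of linear programming [MPZ01] and for the lasso path [MY12]. The variational path of weighted total variation on a chain has quadratic worst-case length [BFR18].

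## 3 Convex polyhedral functions

We use the finitely generated representation of $J$ from [MB11], with generators $d_1,\dots,d_m$ and costs $\alpha_i$:

$$J(u)=\min\Big\{\sum_i\lambda_i\alpha_i:\ u=\sum_i\lambda_id_i,\ \lambda\ge0,\ \sum_i\chi_i\lambda_i=1\Big\}.$$

Here $\chi_i=1$ for $i\le l$ and $\chi_i=0$ for $i>l$. We may assume $l\ge1$, adding the generator $0$ at cost $0$ if the original representation has no sum constraint. The domain of $J^*$ is given by $\langle p,d_i\rangle\le\alpha_i$ for $i>l$, and there $J^*(p)=\max_{i\le l}(\langle p,d_i\rangle-\alpha_i)$ [Roc70, Section 19].

The *slacks*

$$a_i(p)=\alpha_i-\langle p,d_i\rangle+\chi_iJ^*(p)$$

are nonnegative and continuous on $\operatorname{dom}J^*$. We call $i$ *active* at $p$ if $a_i(p)=0$. Since $J(u)+J^*(p)-\langle p,u\rangle$ is the minimum of $\sum_i\lambda_ia_i(p)$ over all representations of $u$, the cell $C(p)$ consists of the points that have a representation by active generators. In particular, there are finitely many cells.

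The next lemma is the step size computation of [MB11, Proposition 1], stated without reference to a fidelity.

**Lemma 1.** *Let $u\in C(p)$ and $z_i=d_i-\chi_iu$. Then $u$ minimizes $\langle\xi,\cdot\rangle$ on $C(p)$ if and only if $\langle\xi,z_i\rangle\ge0$ for all active $i$. In this case*

$$\tau(p,\xi)=\min\Big\{\frac{a_i(p)}{-\langle\xi,z_i\rangle}:\langle\xi,z_i\rangle<0\Big\}\in(0,\infty] \tag{3.1}$$

*depends only on $p$ and $\xi$, and for all finite $s\in[0,\tau(p,\xi)]$,*

$$u\in C(p-s\xi),\qquad a_i(p-s\xi)=a_i(p)+s\langle\xi,z_i\rangle. \tag{3.2}$$

*If $\tau(p,\xi)=\infty$, then $u$ minimizes $\langle\xi,\cdot\rangle$ on $\operatorname{dom}J$.*

*Proof.* A point $v$ with coefficients $\lambda$ satisfies $v-u=\sum_i\lambda_iz_i$, and $u+z_i\in C(p)$ for active $i$. This gives the equivalence and the last assertion. Only inactive indices occur in (3.1), so $\tau>0$. The point $u$ enters (3.1) only through $\langle\xi,u\rangle=\min_{C(p)}\langle\xi,\cdot\rangle$.

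Now represent $u$ by active generators with coefficients $\lambda$. From $\sum_i\lambda_iz_i=0$ we get $\langle\xi,z_i\rangle=0$ whenever $\lambda_i>0$. For $0\le s\le\tau$ the numbers

$$a_i(p)+s\langle\xi,z_i\rangle=\alpha_i-\langle p-s\xi,d_i\rangle+\chi_i\big(J^*(p)-s\langle\xi,u\rangle\big)$$

are therefore nonnegative, and they vanish on the support of $\lambda$, which contains an index $i\le l$. Hence $J^*(p-s\xi)=J^*(p)-s\langle\xi,u\rangle$, and (3.2) follows. □

For the step counts we need a class of regularizers whose cells are described by level sets. Let $V=\{1,\dots,N\}$ and $p(S)=\sum_{i\in S}p_i$.

**Definition 1.** Let $F:2^V\to\mathbb R\cup\{\infty\}$ satisfy $F(\emptyset)=0$, $F(V)<\infty$ and $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$. The *Lovász extension* of the submodular function $F$ is the support function $J$ of the polyhedron

$$B(F)=\{p:\ p(S)\le F(S)\ \forall S\subseteq V,\ p(V)=F(V)\}.$$

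A set $S$ is *tight* at $p\in B(F)$ if $p(S)=F(S)$.

By the greedy theorem for base polyhedra [Fuj05, Section 3.2], the cells of a Lovász extension are the convex cones

$$C(p)=\{u:\ \{i:u_i>\theta\}\text{ is tight at }p\text{ for all }\theta\in\mathbb R\}. \tag{3.3}$$

**Example 1.** The cut function of a graph with positive edge weights has as its Lovász extension the total variation $J(u)=\sum_{ij\in E}w_{ij}|u_i-u_j|$. Here $p\in\partial J(u)$ means that there are edge variables with

$$p_i=\sum_j\zeta_{ij},\qquad\zeta_{ij}=-\zeta_{ji},\qquad|\zeta_{ij}|\le w_{ij},\qquad\zeta_{ij}=w_{ij}\ \text{ if }u_i>u_j. \tag{3.4}$$

A weight $w_{ij}=\infty$ is allowed. It imposes $u_i=u_j$ and leaves $\zeta_{ij}$ free. Directed total variation, hypergraph total variation and monotonicity constraints are further Lovász extensions.

## 4 The inverse scale space flow for a general fidelity

### 4.1 The aISS algorithm with least multipliers

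**Algorithm 1.** Start with $t_0=0$ and $p_0$. For $k=0,1,\dots$:

1. Choose a minimizer $u_k$ of $H$ on $C(p_k)$. If $k\ge1$ and $u_{k-1}$ is a minimizer, take $u_k=u_{k-1}$.
2. Let $\xi_k$ be the element of least Euclidean norm in $\Xi(u_k,C(p_k))$.
3. Set $t_{k+1}=t_k+\tau(p_k,\xi_k)$. If $t_{k+1}=\infty$, set $K=k$ and stop. Otherwise set $p_{k+1}=p_k-(t_{k+1}-t_k)\xi_k$.

Lemma 1 gives $u_k\in C(p_{k+1})$, so by (A) every step is well defined. We call $K$ the *number of steps*. For least squares this is the method of [MB11]. For nonsmooth $H$, an arbitrary choice of multiplier in step 2 can lead to cycling.

**Example 2.** Let $N=1$, $J(u)=H(u)=|u|$ and $p_0=0$. Then $u\equiv0$ solves (1.1) together with any 1-Lipschitz function $p$ with $p(0)=0$ and $|p|\le1$. With the admissible multipliers $-1,1,-1,\dots$ the subgradient moves back and forth between $1$ and $-1$ forever. The least multiplier is $0$ and stops the algorithm at once.

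### 4.2 Convergence

**Theorem 1.** *Let $J$ be proper, convex and polyhedral, and let (A) hold. Then Algorithm 1 never returns to a cell, so $K$ is smaller than the number of cells. The functions*

$$u(t)=u_k,\qquad p(t)=p_k-(t-t_k)\xi_k,\qquad t\in[t_k,t_{k+1}), \tag{4.1}$$

*solve (1.1). For every $k<K$, either $H(u_{k+1})<H(u_k)$, or*

$$u_{k+1}=u_k\quad\text{and}\quad\|\xi_{k+1}\|>\|\xi_k\|. \tag{4.2}$$

*If $H$ is $C^1$, only the first case occurs. Finally, $\langle\xi_K,v-u_K\rangle\ge0$ for all $v\in\operatorname{dom}J$. In particular, $u_K$ minimizes $H$ on $\operatorname{dom}J$ if $H$ is convex.*

*Proof.* That (4.1) is a solution, and the assertion about $u_K$, follow from Lemma 1.

Since $u_k\in C(p_{k+1})$, we have $H(u_{k+1})\le H(u_k)$. Suppose that equality holds. Then $u_{k+1}=u_k=:u$, so both steps use the same vectors $z_i$. Let $i$ be active at $p_k$. There are two possibilities:

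- $\langle\xi_k,z_i\rangle=0$. By (3.2), $i$ is active at $p_{k+1}$, and hence $\langle\xi_{k+1},z_i\rangle\ge0$.
- $\langle\xi_k,z_i\rangle>0$. This inequality survives small changes of $\xi_k$.

As $\partial H(u)$ is convex, it follows that $\xi_k+s(\xi_{k+1}-\xi_k)\in\Xi(u,C(p_k))$ for small $s>0$. Minimality of $\|\xi_k\|$ yields $\langle\xi_k,\xi_{k+1}-\xi_k\rangle\ge0$, that is,

$$\|\xi_{k+1}\|^2\ge\|\xi_k\|^2+\|\xi_{k+1}-\xi_k\|^2.$$

An index attaining the minimum in (3.1) is active at $p_{k+1}$, so it satisfies $\langle\xi_k,z_i\rangle<0\le\langle\xi_{k+1},z_i\rangle$. Thus $\xi_{k+1}\ne\xi_k$, which proves (4.2). For a $C^1$ function this is impossible, because $\partial H(u)$ is a single point.

Suppose that $C(p_j)=C(p_k)$ with $j<k$. Then $H(u_j)=H(u_k)$, so (4.2) holds at all steps in between. Hence $u_j=u_k$ and $\|\xi_j\|<\|\xi_k\|$. But both vectors are the least element of the same set (2.1), a contradiction. □

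The growth of $\|\xi_k\|$ resembles the termination argument for dual active set methods [GI83].

The description of the limit in [MB11, Theorem 5] also carries over. Let $H=h\circ A$ be convex, and suppose that all its minimizers on $\operatorname{dom}J$ have the same image under $A$. Since $p_K-p_0\in\operatorname{range}(A^T)$ and $u_K$ minimizes $J-\langle p_K,\cdot\rangle$, the point $u_K$ minimizes $J-\langle p_0,\cdot\rangle$ among them.

### 4.3 Uniqueness and smoothing

For non-quadratic $H$ the contraction property of gradient flows is not available. We use instead a local form of the Bregman distance estimate of [BGOX06].

**Theorem 2.** *Under the assumptions of Theorem 1, let $H$ be convex and differentiable on its domain. Then every solution of (1.1) has the subgradient $p$ given by (4.1). If $H$ is strictly convex, $u$ is also unique almost everywhere.*

*Proof.* Let $(u,p)$ be a solution and $s\ge0$. The curve $p$ stays in the closed set $\operatorname{dom}J^*$. By continuity of the slacks, $C(p(t))\subseteq C(p(s))$ on some interval $[s,s+\eta]$. In particular $C(p(s))$ meets $\operatorname{dom}H$. Let $u^*$ minimize $H$ on this cell, and put

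$$D(t)=J^*(p(t))-\langle p(t),u^*\rangle.$$

Since $J^*$ is Lipschitz on its domain, $D$ is absolutely continuous on $[s,s+\eta]$. For almost every $t$, the function $t'\mapsto J^*(p(t'))-\langle p(t'),u(t)\rangle$ is differentiable and minimal at $t'=t$. Therefore

$$D'(t)=\langle\partial_tp(t),u(t)-u^*\rangle=\langle\nabla H(u(t)),u^*-u(t)\rangle\le H(u^*)-H(u(t))\le0.$$

On the other hand, $D(t)\ge D(s)$ because $u^*\in\partial J^*(p(s))$. So $D$ is constant, and $u(t)$ minimizes $H$ on $C(p(s))$ for almost all $t\in[s,s+\eta]$. The multiplier does not depend on the minimizer, so $\partial_tp=-\nabla H(u^*)$ there.

Thus two solutions whose subgradients agree at time $s$ have the same subgradient slightly beyond $s$. By continuity they have the same subgradient for all times. If $H$ is strictly convex, $\nabla H$ is injective and $\partial_tp$ determines $u$. □

For polyhedral $H$ uniqueness can fail, as Example 2 shows. Algorithm 1 then selects the solution obtained by slight smoothing. Recall that the Moreau envelope

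$$H_\varepsilon(u)=\min_v\Big\{H(v)+\frac1{2\varepsilon}\|u-v\|^2\Big\}$$

is convex and differentiable, and that $\xi=\nabla H_\varepsilon(u)$ if and only if $\xi\in\partial H(u-\varepsilon\xi)$. The following proof is an instance of the exact regularization of linear programs [MM79].

**Proposition 1.** *Let $H$ be real-valued, convex, polyhedral and bounded below. There is an $\varepsilon_0>0$, depending only on $H$ and the collection of cells, such that for $0<\varepsilon\le\varepsilon_0$ Algorithm 1 produces the same $t_k$, $p_k$, $\xi_k$ and $K$ for $H$ and for $H_\varepsilon$.*

*Proof.* Fix a cell $C$, a minimizer $u$ of $H$ on $C$ and the least multiplier $\xi$. The set (2.1) is the intersection of the polyhedra $\partial H(u)$ and $-N_C(u)$, where $N_C$ denotes the normal cone. The normal cone to an intersection of polyhedra is the sum of their normal cones. Hence $-\xi=a-b$, where $\xi$ maximizes $\langle a,\cdot\rangle$ on $\partial H(u)$ and $-\xi$ maximizes $\langle b,\cdot\rangle$ on $N_C(u)$.

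Apply Lemma 1 with $J^*$ replaced by $H$, and then by the indicator function of $C$. For all small $\varepsilon>0$ this gives

$$\xi\in\partial H(u+\varepsilon a),\qquad u+\varepsilon b\in C,\qquad-\xi\in N_C(u+\varepsilon b).$$

As $u+\varepsilon b-\varepsilon\xi=u+\varepsilon a$, we have $\xi=\nabla H_\varepsilon(u+\varepsilon b)$. So $u+\varepsilon b$ minimizes $H_\varepsilon$ on $C$, with multiplier $\xi$. There are finitely many cells, and the step (3.1) depends only on $p_k$ and $\xi_k$. The claim follows by induction on $k$. □

## 5 Inverse Scale Space Flows for Submodular Functions

In this section $J$ is a Lovász extension and $p_0\in B(F)$ is arbitrary. A set $O\subseteq V$ of $n\ge1$ entries is observed, and

$$H(u)=\sum_{i\in O}h_i(u_i). \tag{5.1}$$

We call $H$ *smooth separable* if all $h_i$ are convex and differentiable on a common open interval $I$, equal $\infty$ outside $I$, and have compact sublevel sets. Every cell contains the constant vectors, so (A) holds. Define

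$$g_S(\theta)=\sum_{i\in S\cap O}h_i'(\theta),\qquad\psi_k(\theta)=\min\{g_S(\theta):S\text{ tight at }p_k\},\qquad\theta\in I.$$

Tight sets appear and disappear along the flow, but the envelope $\psi_k$ turns out to be monotone. The first assertion below is a version of the known level set decomposition of separable problems [Hoc01, CD09, Bac13].

**Lemma 2.** *Let $H$ be smooth separable. The minimum defining $\psi_k(\theta)$ is attained at the level set $\{u_k>\theta\}$. For $k<K$ we have $\psi_{k+1}\le\psi_k$ on $I$, with strict inequality somewhere.*

*Proof.* Write $u=u_k$, $\xi=\nabla H(u)$ and $U=\{u>\theta\}$. If $S$ is tight at $p_k$, then $u+\mathbf 1_S$ lies in the cone (3.3), so $\xi(S)\ge0$. The set $U$ is tight, and $u-s\mathbf 1_U$ lies in the cone for small $s>0$. Hence $\xi(U)=0$.

By convexity, $g_{\{i\}}(\theta)-\xi_i$ is nonpositive for $i\in U$ and nonnegative for $i\notin U$. For every tight $S$ we obtain

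$$g_S(\theta)\ge g_S(\theta)-\xi(S)\ge g_U(\theta)-\xi(U)=g_U(\theta).$$

This is the first assertion. Since $u_k\in C(p_{k+1})$, the set $U$ is still tight at $p_{k+1}$, and so $\psi_{k+1}(\theta)\le\psi_k(\theta)$.

Finally, $h_i(a)-h_i(b)=\int_Ih_i'(\theta)(\mathbf 1_{a>\theta}-\mathbf 1_{b>\theta})\,d\theta$ for $a,b\in I$. Summation over $O$ gives

$$\int_I(\psi_k-\psi_{k+1})\,d\theta=H(u_k)-H(u_{k+1}),$$

which is positive by Theorem 1. □

**Proposition 2.** *Let $H$ be smooth separable, and partition $I$ into intervals $I_1,\dots,I_r$. If the functions $g_S$, $S\subseteq V$, have $D_j$ different restrictions to $I_j$, then $K\le D_1+\dots+D_r$.*

*Proof.* For $1\le k\le K$, Lemma 2 provides a level $\theta_k$ and a set $S_k$, tight at $p_k$, such that

$$g_{S_k}(\theta_k)<\psi_{k-1}(\theta_k). \tag{5.2}$$

Assign to $k$ the interval containing $\theta_k$ and the restriction of $g_{S_k}$ to it. If $k<k'$ received the same pair, then

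$$\psi_{k'-1}(\theta_{k'})\le\psi_k(\theta_{k'})\le g_{S_k}(\theta_{k'})=g_{S_{k'}}(\theta_{k'}),$$

contradicting (5.2) for $k'$. So the assignment is injective. □

This bound no longer involves the regularizer. We now evaluate it for specific fidelities.

**Theorem 3.** *Let $J$ be the Lovász extension of any submodular function $F$, let $p_0\in B(F)$, and let $H$ have the form (5.1) with $|O|=n$.*

*(a) If $H$ is smooth separable, then $K\le2^n$.*

*(b) Suppose in addition that $h_i'(\theta)=\omega(\theta)(\theta-f_i)$ with a common function $\omega>0$ and integers $f_i$. Then*

$$K\le\frac12\sum_{i,j\in O,\ i<j}|f_i-f_j|+\frac{n-1}2. \tag{5.3}$$

*In particular, $K\le Mn^2/8+n/2$ for data in $\{0,\dots,M\}$.*

*(c) If $h_i(s)=|s-f_i|$ with arbitrary real $f_i$, then $K\le2n^2$.*

*(d) If $h_i(s)=\varphi(s-f_i)$ with arbitrary real $f_i$, where $\varphi:\mathbb R\to\mathbb R$ is convex, coercive and piecewise linear with $q$ slopes, then $K\le(q-1)n(n+1)^{2q-1}$.*

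Part (b) covers least squares, with $\omega=1$. It also covers the Kullback–Leibler fidelity $h_i(s)=s-f_i\log s$ for positive counts $f_i$, with $\omega(\theta)=1/\theta$. Parts (c) and (d) count all steps, including those of type (4.2).

*Proof.* (a) The function $g_S$ depends only on $S\cap O$.

(b) We have $g_S(\theta)=\omega(\theta)(\kappa\theta-\sigma)$ with the integers $\kappa=|S\cap O|$ and $\sigma=f(S\cap O)$. By the proof of Proposition 2 with $r=1$, the sets $S_k$ have distinct pairs $(\kappa,\sigma)$. Let $\bar f=f(O)/n$. Since $\emptyset$ and $V$ are always tight, (5.2) implies

$$\kappa\theta_k-\sigma<\min\{0,\ n(\theta_k-\bar f)\}\le\kappa(\theta_k-\bar f).$$

Thus $\sigma>\kappa\bar f$, which forces $0<\kappa<n$. Also $\sigma\le P(\kappa)$, the sum of the $\kappa$ largest data. Consequently

$$K\le\sum_{\kappa=1}^{n-1}\big(P(\kappa)-\lfloor\kappa\bar f\rfloor\big).$$

With the data sorted as $f_{(1)}\ge\dots\ge f_{(n)}$,

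$$\sum_{\kappa=1}^{n-1}\big(P(\kappa)-\kappa\bar f\big)=\sum_{i=1}^n\frac{n+1-2i}2f_{(i)}=\frac12\sum_{i<j}|f_i-f_j|.$$

The fractional parts of $\kappa\bar f$ and $(n-\kappa)\bar f$ add up to at most one, because $n\bar f$ is an integer. This proves (5.3). Each of the $M$ unit intervals in $[0,M]$ separates at most $n^2/4$ pairs of data, which gives the second bound.

(c), (d) By Proposition 1 we may replace $H$ by $H_\varepsilon$ with $\varepsilon$ as small as we like. This replaces $\varphi$ by its envelope $\varphi_\varepsilon$ and makes the fidelity smooth separable.

There are at most $(q-1)n$ points $c$ at which some $\varphi(\cdot-f_i)$ has a kink. Partition $\mathbb R$ into intervals that each contain exactly one such point, in their interior. For small $\varepsilon$, the restriction of $\varphi_\varepsilon'(\cdot-f_i)$ to the interval around $c$ is one of $2q-1$ functions. It is either one of the $q$ slopes of $\varphi$, or the function $(\theta-c)/\varepsilon$ truncated at two consecutive slopes. The restriction of $g_S$ is determined by the number of elements of $S\cap O$ of each type. Proposition 2 now gives (d).

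For $\varphi=|\cdot|$, let $n_c\ge1$ be the number of data equal to $c$. On the interval around $c$,

$$g_S(\theta)=a+b\,\max\{-1,\min\{1,(\theta-c)/\varepsilon\}\},$$

where $b\in\{0,\dots,n_c\}$ and the integer $a$ takes at most $n-n_c+1$ values. Hence

$$K\le\sum_c(n_c+1)(n-n_c+1)\le\sum_c2n_cn=2n^2.\qquad□$$

## 6 Examples with many steps

We now show that parts (b) and (c) of Theorem 3 are sharp up to constant factors, and that the exponential growth in (a) occurs. In this section $J$ is a weighted total variation, $O=V$, and $H(u)=\sum_i\varphi(u_i-f_i)$. We call $\varphi:\mathbb R\to\mathbb R$ a *smooth loss* if it is even, convex and differentiable, with $\varphi'(s)>0$ for $s>0$. For such a loss Theorem 2 applies, so it suffices to exhibit one solution whose subgradient has many kinks in time.

### 6.1 A layered graph

Fix a smooth loss. In the notation of (3.4), an edge is *saturated from $i$ to $j$* if $\zeta_{ij}=w_{ij}$. It is then saturated *along the data* if $f_i>f_j$, and *against the data* if $f_i<f_j$. We use two observations.

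- **Gluing.** Partition the vertices into groups, each carrying a solution of the flow on its induced subgraph. Suppose that every edge between groups stays saturated from an endpoint $i$ to an endpoint $j$ with $u_i\ge u_j$. These edges only add a constant to $p$, so we obtain a solution on the whole graph. A single vertex with $u_i=f_i$ is an admissible group.
- **Rigid edges.** If the edges in a set $Q$ are given infinite weight, Theorem 1 provides a solution that reaches, in finite time, a minimizer of $H$ subject to $u_i=u_j$ on $Q$. Its values stay in $[\min f,\max f]$, since truncation preserves the cells (3.3) and would otherwise lower $H$.

The construction is recursive, in the tradition of Klee–Minty examples such as [MY12]. Take $L\ge2$ nonempty layers $V_1,\dots,V_L$ of sizes $n_1,\dots,n_L$, and join every vertex of $V_j$ to every vertex of $V_{j+1}$. Choose numbers $\mu_1>\dots>\mu_L=\mu_{L+1}=0$ with

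$$\mu_1\ge2\mu_2,\qquad\varphi'(\mu_j-\mu_{j+2})>n_{j+1}\,\varphi'(\mu_{j+1}+\mu_{j+2})\quad(1\le j<L). \tag{6.1}$$

Put $v_j=(-1)^{j-1}\mu_j$, and give the vertices of $V_j$ the datum $v_j$. Let $G_j$ be the subgraph formed by a single vertex $x\in V_j$, its *root*, and the layers $V_{j+1},\dots,V_L$. The weight of an edge between $V_j$ and $V_{j+1}$ will depend only on its endpoint in $V_{j+1}$, so the choice of $x$ is irrelevant.

**Lemma 3.** *There are finite positive weights such that each $G_j$ carries a solution with the following properties, for some finite time $T_j$.*

*(i) At $t=0$ the edges at the root are saturated against the data, and all others along the data.*

*(ii) For $t\ge T_j$ we have $u=f$, and all edges are saturated along the data.*

*(iii) All values of $u$ lie between $v_j$ and $v_{j+1}$.*

*(iv) If $j<L$, then $p$ has at least $n_{j+1}\cdots n_L$ kinks in $(0,T_j)$.*

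*Proof.* For $j=L$ take $u=0$. Let $j<L$ and suppose that $G_{j+1}$ has been treated. As $\varphi$ is even, we may assume $v_j>0$, so that $v_{j+1}\le0\le v_{j+2}$. Write $V_{j+1}=\{y_1,\dots,y_\beta\}$, and give the edge $xy_b$ the weight $b\Lambda$, with $\Lambda$ to be chosen large.

By (6.1), for $0\le r\le\beta$ the function

$$\theta\mapsto\varphi'(\theta-v_j)+r\varphi'(\theta-v_{j+1})$$

is negative at $v_{j+2}$. It is continuous, nondecreasing and positive to the right of $v_j$. So it has zeros, and all of them lie in $(v_{j+2},v_j]$. We write $\nu_r$ for such a zero, and note that $\nu_0=v_j$.

*First phase.* Make the edges at $x$ rigid. Start with $\zeta=0$ on them and with all other edges saturated along the data. This problem does not involve $\Lambda$ and is invariant under permutations of the $y_b$. Its solution $u$ is invariant because of the rigid edges, and $p$ is invariant by Theorem 2. After averaging $\zeta$ over the permutations, all $\zeta_{xy_b}$ have a common value $\delta(t)$. Since $u_x\le v_j$,

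$$\beta\,\delta(t)=p_x(t)=\int_0^t\varphi'(v_j-u_x(s))\,ds$$

is nonnegative and nondecreasing.

At some finite time $T$ we have $u=\nu_\beta$ on $\{x\}\cup V_{j+1}$ and $u=f$ elsewhere. As $\nu_\beta>v_{j+2}$, the edges between $V_{j+1}$ and $V_{j+2}$, if there are any, are now saturated against the data. All deeper edges are saturated along the data.

Replace $\zeta_{xy_b}$ by $\delta(t)-b\Lambda$. This changes $p$ by a constant. If $2\Lambda>\delta(T)$, the result is a solution on $[0,T]$ for the finite weights, and it satisfies (i) and (iii).

*Second phase.* Call $y_b$ *attached* as long as $\delta<2b\Lambda$. While $r\ge1$ vertices are attached, keep them and $x$ at the value $\nu_r$, and let $\delta$ grow at the rate

$$\varphi'(\nu_r-v_{j+1})\in(0,\varphi'(2\mu_j)].$$

By the definition of $\nu_r$, this solves the flow on the group formed by $x$ and the attached vertices. When no vertex is attached any more, set $u_x=v_j$.

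When $\delta$ reaches $2b\Lambda$, the edge $xy_b$ is saturated along the data, and we keep it so. At this moment $y_b$ and the deeper layers form a copy of $G_{j+1}$ in state (i). Run the solution for $G_{j+1}$ on this copy. All remaining vertices rest at their data, as do the deeper layers between two such runs. If $2\Lambda>\varphi'(2\mu_j)T_{j+1}$, each run ends before the next one begins, and by (ii) it leaves the deeper edges in the state required for the next run.

During a run the values on the copy lie in $[v_{j+1},v_{j+2}]$. They are therefore below the value of $x$ and of the attached vertices, and not below the value $v_{j+1}$ of the vertices released earlier. So all edges between groups are saturated in the correct direction, and gluing applies.

After the last run (ii) holds, and (iii) holds throughout. If $j=L-1$, each release changes $\partial_tp_{y_b}$ from $-\varphi'(\nu_r)\ne0$ to $0$, which gives $n_L$ kinks. If $j<L-1$, each of the $n_{j+1}$ runs contributes $n_{j+2}\cdots n_L$ kinks, on disjoint time intervals. Any $T_j$ after the end of the last run satisfies (iv). □

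To start these cascades from $p_0=0$, attach to every vertex of $V_1$ two pendant vertices with datum $-2\mu_1$.

**Proposition 3.** *Let $\varphi$ be a smooth loss and let (6.1) hold. The resulting graph on $3n_1+n_2+\dots+n_L$ vertices has finite positive weights for which Algorithm 1, started at $p_0=0$, takes $K\ge n_1n_2\cdots n_L$ steps.*

*Proof.* Use the weights of Lemma 3 between the layers. Make the pendant edges rigid and start at $p_0=0$. At some finite time $T$ we have $u=f$ on $V_2,\dots,V_L$, and each $x\in V_1$ shares with its pendant vertices a zero $\rho_x$ of

$$\theta\mapsto\varphi'(\theta-\mu_1)+2\varphi'(\theta+2\mu_1).$$

This function is negative at $-2\mu_1$. It is positive at $v_2=-\mu_2$, because $2\mu_1-\mu_2\ge\mu_1+\mu_2>0$. Hence $-2\mu_1<\rho_x<v_2$, and the copy of $G_1$ with root $x$ is in state (i).

The two pendant edges at $x$ carry the same value of $\zeta$, which is bounded on $[0,T]$. While the triple is kept at $\rho_x$, this value grows at the rate $\varphi'(\rho_x+2\mu_1)>0$. We can therefore give both edges a finite weight $W_x$ that is not reached on $[0,T]$, in such a way that the times at which the different $W_x$ are reached are more than $T_1$ apart.

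When $W_x$ is reached, put the two pendant vertices at their data and run Lemma 3 on the copy of $G_1$ with root $x$. Its values lie in $[v_2,v_1]$. Every other vertex of $V_1$ is either still waiting below $v_2$, with its edges to $V_2$ saturated against the data, or rests at $v_1$, with these edges saturated along the data. So gluing applies.

The $n_1$ runs produce at least $n_1\cdots n_L$ kinks of $p$. By Theorem 2, each of them is one of the times $t_k$. □

### 6.2 The worst case for three classes of fidelities

**Theorem 4.** *Let $n\ge12$. In each of the following cases there are a weighted graph on $n$ vertices and data $f$ such that Algorithm 1, applied to its total variation with $H(u)=\sum_i\varphi(u_i-f_i)$ and $p_0=0$, satisfies the stated bound.*

*(a) For any given smooth loss $\varphi$, with real data: $K\ge3^{\lfloor n/3\rfloor-2}$.*

*(b) For $\varphi(s)=s^2/2$ and any integer $3\le M\le2^{\sqrt n}$, with data in $\{0,\dots,M\}$: $K\ge10^{-4}Mn^2$.*

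*(c) For $\varphi(s)=|s|$, with data taking three values: $K\ge n^2/24$.*

*Proof.* (a) Take $L=\lfloor n/3\rfloor-2$ layers of size three, and add the at most two remaining vertices to $V_L$. Set $\mu_1=1$. For $j\le L-2$ choose $0<\mu_{j+1}\le\mu_j/2$ so small that $n\varphi'(2\mu_{j+1})<\varphi'(\mu_j/2)$. This is possible because $\varphi'$ is continuous and $\varphi'(0)=0$. Then (6.1) holds, and Proposition 3 applies.

(b) Let $n_2\le\dots\le n_{L-1}$, and set $\mu_{L-1}=1$ and $\mu_j=(n_{j+1}+2)\mu_{j+1}$ for $j\le L-2$. Then $\mu_1\ge2\mu_2$. The second condition in (6.1) is immediate for $j\ge L-2$, and for $j\le L-3$ it follows from

$$\mu_j-n_{j+1}\mu_{j+1}=2(n_{j+2}+2)\mu_{j+2}>(n_{j+1}+1)\mu_{j+2}.$$

The data are integers in $[-2\mu_1,\mu_1]$. Adding a constant to $f$ and $u$ does not change $p$, so we only need $3\mu_1\le M$.

Let $R=\lfloor\sqrt n\rfloor$. We use either no middle layer, which gives $\mu_1=1$, or one middle layer of size $b\in\{1,\dots,R\}$ followed by $i\ge0$ layers of size $R$, which gives $\mu_1=(b+2)(R+2)^i$. Consecutive numbers in this list differ by a factor of at most three. The largest one with $3\mu_1\le M$ therefore satisfies $\mu_1>M/9$.

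If there are middle layers, then $9\cdot4^i\le3\mu_1\le2^{\sqrt n}$, so $i+1\le\sqrt n/2$ and $i\le R/2$. The middle layers thus contain at most $n/2$ vertices, and the product of their sizes is

$$bR^i\ge\frac{\mu_1}{3(1+2/R)^i}\ge\frac{M}{27e}.$$

Without middle layers we have $M<9$, and the empty product satisfies the same bound. Take $n_1=\lfloor n/12\rfloor\ge n/24$ and put all remaining vertices, at least $n/4$ of them, into $V_L$. Proposition 3 gives

$$K\ge\frac{Mn^2}{96\cdot27e}\ge10^{-4}Mn^2.$$

(c) Take $L=2$, $\mu_1=1$, $n_1=\lfloor n/6\rfloor\ge n/12$ and $n_2=n-3n_1\ge n/2$. The data lie in $\{-2,0,1\}$, and (6.1) holds for every smooth loss.

There are only finitely many cones of the form (3.3) in $\mathbb R^n$. Hence one $\varepsilon>0$ works in Proposition 1 for all choices of weights. The corresponding Huber function $\varphi_\varepsilon$ is a smooth loss. Choose the weights for it by Proposition 3. Then Algorithm 1 takes at least $n_1n_2\ge n^2/24$ steps for $\varphi_\varepsilon$, and the same number for the absolute value. □

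## 7 Conclusions

Finite exact solvability of the inverse scale space flow rests on the polyhedral structure of the regularizer. With the least multiplier rule it holds for every locally Lipschitz fidelity whose subproblems have minimizers. For submodular regularizers and direct observations, the fidelity alone bounds the number of steps. Coercive piecewise linear convex losses give polynomial bounds for all real data, whereas every smooth loss in the sense of Section 6 admits exponentially long flows. Least squares data with $M+1$ gray levels need $O(Mn^2)$ steps, and this order is attained for $3\le M\le2^{\sqrt n}$.

Our examples use layered graphs with widely varying weights. We do not know whether the same orders occur on a pixel grid with unit weights.
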